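# INTERSECTING RANDOM COPIES OF AN INCREASING SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set $A\subset\{-1,1\}^k$ defines a random constraint on $\{-1,1\}^N$: the values of $k$ independent random literals must form a point of $A$. Assume that $A$ is increasing, that its measure tends to $p\in(0,1)$, that its influences tend to zero, and that $\log k=o(N)$. We prove that $\alpha N$ such constraints have a common solution, with probability tending to one, whenever $\alpha$ is below the capacity of random half spaces of measure $p$. The majority function does no better than half spaces, so that for $p=1/2$ the optimal bound is the Krauth–Mézard constant $0.833\ldots$. Under the same assumptions, the first moment bound is attained if and only if $A$ is noise sensitive.

## 1. Introduction.

Let $Q_N=\{-1,1\}^N$. A *literal* is one of the $2N$ functions $x\mapsto\pm x_i$. Given $A\subset Q_k$ and independent uniform literals $\ell_1,\dots,\ell_k$, set
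$$y(x)=(\ell_1(x),\dots,\ell_k(x)),\qquad C=\{x\in Q_N;\ y(x)\in A\}.$$
We call $C$ a *random copy* of $A$. Throughout the paper $k$ and $A$ depend on $N$, and the uniform measure $p_N$ of $A$ tends to a number $p\in(0,1)$. For independent copies $C_m$ and $M=\lfloor\alpha N\rfloor$, put
$$H_M=\bigcap_{m\le M}C_m,\qquad P_A(N,\alpha)=P(H_M\neq\emptyset).$$
This is the random constraint satisfaction problem with predicate $A$. Since $E|H_M|=2^Np_N^M$, we have
$$P_A(N,\alpha)\to0\quad\text{if }\ \alpha>\alpha_1(p):=\frac{\log2}{\log(1/p)}.\tag{1.1}$$

The same bound, with $\alpha_1=1$, applies to the half cubes $\{x;\ \xi\cdot x\ge0\}$, where $\xi$ is uniform on $Q_N$. For half cubes it has the right order, but it is not sharp.

**Theorem A** ([K-R], [T]). *For some $\varepsilon>0$, with probability tending to one, $\varepsilon N$ random half cubes have a common point and $(1-\varepsilon)N$ do not.*

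The transition is sharp [X], and it does not move when $\xi$ is replaced by a standard Gaussian vector $g$ [N-S]. We therefore take as our reference the half space
$$G=\{x\in Q_N;\ g\cdot x\ge\kappa\sqrt N\},\qquad\text{where }P(g_1\ge\kappa)=p.$$
Let $P_G(N,\alpha)$ be the probability that $M$ independent copies of $G$ intersect, and set
$$\alpha_-(p)=\sup\{\alpha;\ \liminf_N P_G(N,\alpha)>0\},\qquad \alpha_+(p)=\sup\{\alpha;\ \limsup_N P_G(N,\alpha)>0\}.$$

**Theorem B** ([D-S], [H], [S]). *We have $\alpha_-(1/2)=\alpha_+(1/2)=\alpha_*$, where $\alpha_*\approx0.833$ is the constant predicted in* [K-M].

The bounds of [D-S] and [H] depend on numerical conditions, which are verified by computer in the preprint [S]. We need Theorem B only to identify the constant when $p=1/2$.

Half cubes thus fall short of (1.1) by about one sixth. Can another shape fall short by more? Which shapes lose nothing? We answer both questions for increasing sets of small influence.

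The *influence* $I_j$ is the probability that changing coordinate $j$ of a uniform point changes its membership in $A$. We set $\tau=\max_jI_j$. Some condition on $\tau$ is needed, because for $A=\{y_1=1\}$ we have $P_A(N,\alpha)\to0$ for every $\alpha>0$. By *majority* we mean the set $\{y;\ \sum_jy_j\ge\kappa\sqrt k\}$, with $k\to\infty$.

**Theorem 1.1.**

(a) *Assume that $A$ is increasing, $\tau\to0$ and $\log k=o(N)$. Then $P_A(N,\alpha)\to1$ for every $\alpha<\alpha_-(p)$.*

(b) *For majority, $P_A(N,\alpha)\to0$ for every $\alpha>\alpha_+(p)$.*

Let $f=1_A=\sum_J\hat f(J)\prod_{j\in J}y_j$ and $W_d=\sum_{|J|=d}\hat f(J)^2$. When $A$ is increasing we have $\hat f(\{j\})=I_j/2$, so that
$$\sum_jI_j^2=4W_1\le1.\tag{1.2}$$
If all the influences are equal, this gives $\tau\le k^{-1/2}$, and we obtain the following.

**Corollary 1.2.** *Let $p=1/2$, $k\to\infty$ and $\log k=o(N)$. If $A$ is increasing and invariant under a transitive group of permutations of the coordinates, then $P_A(N,\alpha)\to1$ for every $\alpha<\alpha_*$. For majority the threshold is exactly $\alpha_*$.*

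In Theorem 1.1, $\tau$ may tend to zero arbitrarily slowly, so the theorem also covers fixed predicates. Given $\alpha<\alpha_-(p)$ and $\zeta>0$, every fixed increasing set with small enough influences, and with measure close enough to $p$, satisfies $\liminf_NP_A(N,\alpha)\ge1-\zeta$.

We turn to the second question. The sets $A$ are *noise sensitive* if $W_d\to0$ for each fixed $d\ge1$. For increasing sets this is equivalent to $W_1\to0$ [B-K-S].

**Theorem 1.3.** *Assume that $A$ is increasing and $\log k=o(N)$.*

(a) *If $A$ is noise sensitive, then $P_A(N,\alpha)\to1$ for every $\alpha<\alpha_1(p)$.*

(b) *If $\liminf W_1>0$, then $P_A(N,\alpha)\to0$ for some $\alpha<\alpha_1(p)$.*

All our arguments remain valid along subsequences of $N$. For these sets, (1.1) is therefore sharp if and only if $A$ is noise sensitive.

Without monotonicity we obtain the same extremal property, up to a vanishing proportion of the constraints.

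**Theorem 1.4.** *Let $k$ and $A$ be arbitrary, subject to*
$$\max_j\sum_{J\ni j,\ |J|\le d}\hat f(J)^2\to0\quad\text{for each }d.\tag{1.3}$$
*If $\alpha<\alpha_-(p)$, then with probability tending to one some point of $Q_N$ belongs to all but $o(N)$ of the sets $C_1,\dots,C_M$.*

Since $\sum_{J\ni j}\hat f(J)^2=I_j/4$, condition (1.3) holds whenever $\tau\to0$.

Lower bounds on satisfiability thresholds usually come from a second moment computation adapted to the predicate. This is done for clauses in [A-P], and for a class of predicates invariant under $y\mapsto-y$ in [M-R-T]. For half spaces, reaching $\alpha_*$ took the delicate conditional computation of [D-S]. To our knowledge, neither the optimal bound for general increasing predicates nor the limiting threshold of majority constraints of fixed large arity was known. As an illustration, apply Theorem 1.3(a) to the conjunction of $\lfloor2^n\log2\rfloor$ disjoint clauses of length $n$. This recovers the asymptotic value $2^n\log2$ of the $n$-SAT threshold [A-P].

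Our method is to compare $C$ with $G$, one constraint at a time. Talagrand [T] bases his proof of Theorem A on two principles about the intersection of a large set with one half cube. We use the following counterparts, where "large" now only means of exponential cardinality.

**Principle A.** If the overlaps within a large set are essentially nonnegative, the proportion of the set removed by $C$ has moments no larger than those of the proportion removed by $G$.

**Principle B.** The possibility that $C$ removes almost all of a large set does no more harm than an auxiliary constraint that is nearly always void.

Principle A combines the replicas of [T] with the proof of the Majority is Stablest theorem [M-O-O], [M] and with an inequality of Neeman [N]. Exchanging constraints and expanding a logarithm in replicas is a familiar device for diluted models [F-L], [B-G-T].

Principle B is the main new step. A single copy of $A$ can destroy an exponentially large set with a probability that does not tend to zero as $N$ grows for fixed $A$. A union bound over the constraints, as in [T], is thus unavailable. Instead we dominate $C$ literal by literal in the convex order, and then average over the number of auxili"ary constraints. This averaging is modelled on the pinning argument of [Mo].

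Section 2 contains Principle A, from which Theorem 1.4 is derived in Section 3. Section 4 contains Principle B. Theorems 1.1 and 1.3 are proved in Section 5.

We end with the limits of these results. We do not prove exact satisfiability in Theorem 1.4, nor the equality $\alpha_-(p)=\alpha_+(p)$. Also, our literals are drawn with replacement. When $k=o(\sqrt N)$, Theorems 1.1(a) and 1.3(a) pass to the model with distinct variables, since one can discard the $o(N)$ constraints that contain a repetition.

## 2. A large set and one random copy.

A probability $\mu$ on $Q_N$ is called *$\varepsilon$-flat* if $\mu(\{x\})\le e^{-\varepsilon N}$ for all $x$. The overlap of two points is $R=R(x,x')=x\cdot x'/N$.

**Lemma 2.1.** *For every probability $\mu$ on $Q_N$ and every function $F$ on $Q_k$,*
$$E\Big(\int F(y(x))\,d\mu(x)\Big)^2=\sum_J\hat F(J)^2\int R^{|J|}\,d\mu^{\otimes2}.\tag{2.1}$$
*Moreover, there is $\rho=\rho(\varepsilon)\in(0,1)$ such that, for large $N$, every $\varepsilon$-flat $\mu$ satisfies*
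$$\mu^{\otimes2}(|R|>\rho)\le e^{-\varepsilon N/2}.\tag{2.2}$$

**Proof.** The pairs $(\ell_j(x),\ell_j(x'))$ are independent and centered, with correlation $R$. This gives (2.1). If $\rho$ is close enough to 1, then for each $x$ at most $e^{\varepsilon N/2}$ points $x'$ satisfy $|R|>\rho$. This gives (2.2). $\square$

We identify sets with their indicators. For a random function $S:Q_N\to[0,1]$, we write $U(S)=1-\int S\,d\mu$ for the proportion of $\mu$ that it removes.

We say that $T$ is *milder* than $S$ if, given $\varepsilon,\zeta>0$ and $n\ge1$, there is $\eta>0$ such that, for large $N$ and every $\varepsilon$-flat $\mu$,
$$EU(T)^n\le EU(S)^n+\zeta+n^2\mu^{\otimes2}(R<-\eta).\tag{2.3}$$
This inequality remains true when $\eta$ is decreased.

**Lemma 2.2** ([N]). *Let $z^1,\dots,z^n$ be jointly Gaussian standard vectors of $\mathbb R^k$ such that $Ez^l_iz^{l'}_j=r_{ll'}1_{i=j}$, with all $r_{ll'}\ge0$. Let $\varphi:\mathbb R^k\to[0,1]$ be measurable, and define $\kappa'$ by $E\varphi(z^1)=P(g_1\le\kappa')$. Then*
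$$E\prod_{l\le n}\varphi(z^l)\le P(\forall l\le n,\ z^l_1\le\kappa').$$

For indicators this is the main theorem of [N]. For general $\varphi$, apply that case in $\mathbb R^{k+1}$ to the set $\{(z,t);\ P(g_1\le t)\le\varphi(z)\}$, and use Slepian's inequality in the last coordinate.

The next statement is Principle A.

**Proposition 2.3.**

(a) *Under* (1.3), *$C$ is milder than $G$.*

(b) *If $A$ is majority, $G$ is milder than $C$.*

(c) *If $A$ is noise sensitive, $C$ is milder than the constant function $p$.*

**Proof.** (a) Fix $\sigma>0$ and let $F=1-f$. Let $F_1$ have Fourier coefficients $(1-\gamma)^{|J|}\hat F(J)$. It is an average of translates of $F$, so it takes its values in $[0,1]$. Let $F_2$ be the part of $F_1$ of degree at most $d$, viewed as a multilinear polynomial on $\mathbb R^k$, and set $\varphi=\min(1,\max(0,F_2))$.

By Lemma 2.1,
$$E\Big(\int(F-F_1)(y(x))\,d\mu\Big)^2\le\gamma^2\sup_mm^2\rho^m+e^{-\varepsilon N/2}.$$
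On $Q_k$ we also have $\|F_1-\varphi\|_2\le\|F_1-F_2\|_2\le(1-\gamma)^d$. We can therefore fix $\gamma$, and then $d$, so that for large $N$
$$E\Big|U(C)-\int\varphi(y(x))\,d\mu\Big|\le\sigma.$$
Consequently $E\varphi(y(x))\le1-p_N+\sigma$, and
$$EU(C)^n\le n\sigma+\int E\prod_{l\le n}\varphi(y(x^l))\,d\mu^{\otimes n}.\tag{2.4}$$

Fix $x^1,\dots,x^n$. Let $z^1,\dots,z^n$ be jointly Gaussian standard vectors of $\mathbb R^k$ with $Ez^l_iz^{l'}_j=R(x^l,x^{l'})1_{i=j}$. The invariance principle gives, uniformly in the points $x^l$,
$$E\prod_l\varphi(y(x^l))=E\prod_l\varphi(z^l)+o(1).\tag{2.5}$$
We recall the argument. Approximate the Lipschitz function $\prod_l\min(1,\max(0,t_l))$ uniformly by a function with bounded third derivatives. Then, for one $j$ at a time, replace $(\ell_j(x^l))_l$ by $(z_j^l)_l$. These two vectors have the same mean and covariance. By hypercontractivity, the error at step $j$ is at most a constant times $\iota_j^{3/2}$, where $\iota_j=\sum_{J\ni j}\hat F_2(J)^2$. Finally $\sum_j\iota_j\le d$, and $\max_j\iota_j\to0$ by (1.3).

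Suppose now that all the overlaps $R(x^l,x^{l'})$ are at least $-\eta$. With $z^0$ an independent standard vector, the vectors
$$\tilde z^l=\frac{z^l+\sqrt\eta\,z^0}{\sqrt{1+\eta}}$$
satisfy the hypothesis of Lemma 2.2. Moreover
$$E\big(F_2(z^l)-F_2(\tilde z^l)\big)^2=2\sum_J\hat F_2(J)^2\big(1-(1+\eta)^{-|J|/2}\big)\le d\eta.$$
By (2.5) for one replica, $P(g_1\le\kappa')\le P(g_1\le\kappa)+\sigma+o(1)$. Lemma 2.2 then yields
$$E\prod_l\varphi(z^l)\le P(\forall l,\ z_1^l<\kappa)+n\Big(\sqrt{d\eta}+\sigma+P(\tilde z^1_1\le\kappa\le z^1_1)\Big)+o(1).$$
The first term on the right has integral $EU(G)^n$ with respect to $\mu^{\otimes n}$. The $n$-tuples with an overlap below $-\eta$ have measure at most $n^2\mu^{\otimes2}(R<-\eta)$. We obtain (2.3) from (2.4) and (2.5) by taking first $\sigma$, and then $\eta$, small enough.

(b) Here
$$EU(C)^n=\int P\Big(\forall l,\ k^{-1/2}\sum_j\ell_j(x^l)<\kappa\Big)\,d\mu^{\otimes n}.$$
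By Lindeberg's proof of the central limit theorem, the integrand equals $P(\forall l,\ z^l_1<\kappa)+o(1)$, uniformly in the points $x^l$.

(c) We have $EU(C)=1-p_N$. By Lemma 2.1, the variance of $U(C)$ is at most $\sum_{d\ge1}W_d\rho^d+e^{-\varepsilon N/2}$, which tends to zero. $\square$

## 3. Proof of Theorem 1.4.

For $w:Q_N\to[0,\infty)$ we write $w(S)=\sum_xw(x)S(x)$. For $0<\theta<1$, the *softened* constraint is
$$S_\theta=1-\theta(1-S).$$
We measure the lack of solutions by the function
$$\Phi(z)=\log\frac{z+e^{4\varepsilon N}}{z+e^{3\varepsilon N}},\qquad z\ge0.$$
It is convex and decreasing, and it satisfies
$$0\le\Phi\le\Phi(0)=\varepsilon N,\qquad|\Phi'|\le e^{-3\varepsilon N},\qquad\Phi(e^{-s}z)\le\Phi(z)+s\quad(s\ge0).\tag{3.1}$$
For $0\le u<1$ we have the expansion
$$\Phi(Z(1-u))=\Phi(Z)+\sum_{n\ge1}c_n\frac{u^n}n,\qquad c_n=\Big(\frac Z{Z+e^{3\varepsilon N}}\Big)^n-\Big(\frac Z{Z+e^{4\varepsilon N}}\Big)^n\in[0,1].\tag{3.2}$$

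The last term of (2.3) is controlled by Talagrand's positivity principle, in the form proved by Panchenko.

**Lemma 3.1** ([P]). *Given $\varepsilon,\eta>0$, for large $N$ there is a random function $h:Q_N\to[-\varepsilon N,\varepsilon N]$ with the following property. For every probability $\nu$ on $Q_N$, the probability $\nu_h$ proportional to $e^h\nu$ satisfies $E\nu_h^{\otimes2}(R<-\eta)\le\eta$.*

In [P], $h$ is a mixture of centered Gaussian processes whose variances are bounded in terms of $\eta$ only. Thus $E\max|h|=O(\sqrt N)$. Our statement follows by using $\eta/2$ in place of $\eta$, and replacing $h$ by $0$ when $\max|h|>\varepsilon N$.

**Lemma 3.2.** *Assume that $T$ is milder than $S$, and fix $\varepsilon,\theta,\zeta$. Let $h$ be given by Lemma 3.1 with $\eta$ small enough, independently of $S$ and $T$. Then, for large $N$ and every $w_0:Q_N\to[0,1]$, the weight $w=e^hw_0$ satisfies*
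$$E\Phi(w(T_\theta))\le E\Phi(w(S_\theta))+\zeta.$$

**Proof.** Condition on $h$, and set $Z=w(Q_N)$. If $Z<e^{2\varepsilon N}$, the two values of $\Phi$ differ by at most $e^{-\varepsilon N}$.

Otherwise $\mu=w/Z$ is $\varepsilon$-flat. We have $w(T_\theta)=Z(1-\theta U(T))$, and likewise for $S$. Choose $n_0$ with $\sum_{n>n_0}\theta^n\le\zeta/4$. Apply (3.2), and use (2.3) for each $n\le n_0$, with $\zeta/4n_0$ in place of $\zeta$. The difference of the two conditional expectations is at most
$$\zeta/2+n_0^2\,\mu^{\otimes2}(R<-\eta).$$
By Lemma 3.1, the last term has expectation at most $n_0^2\eta$, which we may take below $\zeta/4$. $\square$

The exchange of constraints needs a starting point. Let $S_1,S_2,\dots$ be independent copies of $S$, and let $M=\lfloor\alpha N\rfloor$. We say that $(S,\alpha)$ *has room $\varepsilon$* if, for every $\theta$ and every sequence of subcubes $B\subset Q_N$ of codimension $o(N)$,
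$$P\big(Z(B)\ge e^{5\varepsilon N}\big)\to1,\qquad\text{where }\ Z(B)=\sum_{x\in B}\prod_{m\le M}S_{m,\theta}(x).\tag{3.3}$$

**Lemma 3.3.** *In each of the following cases, $(S,\alpha)$ has room $\varepsilon$ for some $\varepsilon>0$.*

(a) *$S$ is $G$ or $C$, and for some $\alpha'>\alpha$ the probability that $\lfloor\alpha'N\rfloor$ copies of $S$ intersect is bounded away from zero.*

(b) *$S$ is the constant $p$, and $\alpha<\alpha_1(p)$.*

**Proof.** Case (b) is immediate, since $Z(B)\ge|B|p^M$.

In case (a), define $\varepsilon$ by $7\varepsilon=(\alpha'-\alpha)\log(1/p)$, and let $H$ be the intersection of the first $M$ copies. By the first moment bound, a set of at most $e^{6\varepsilon N}$ points survives the remaining constraints with probability $o(1)$. Hence $P(|H|\ge e^{6\varepsilon N})\ge c>0$ for large $N$.

Let $d=o(N)$ be the codimension of $B$. The $2^d$ subcubes parallel to $B$ partition $Q_N$, and the law of $H$ is invariant under changes of sign of the coordinates. Since $Z(B)\ge|H\cap B|$, we get
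$$P\big(Z(B)\ge2^{-d}e^{6\varepsilon N}\big)\ge c\,2^{-d}=e^{-o(N)}.$$
Changing one constraint changes $\log Z(B)$ by at most $\log(1/(1-\theta))$. The bounded differences inequality first gives $E\log Z(B)\ge6\varepsilon N-o(N)$, and then gives (3.3). $\square$

**Proof of Theorem 1.4.** By Lemma 3.3, $(G,\alpha)$ has room $\varepsilon$ for some $\varepsilon>0$. Fix $\beta\ge1$, and set $\theta=1-e^{-2\beta}$ and $\zeta=1/\beta$. With $h$ as in Lemma 3.2, let
$$Z_m=\sum_xe^{h(x)}\prod_{i\le m}C_{i,\theta}(x)\prod_{m<i\le M}G_{i,\theta}(x).$$
With probability tending to one, $Z_0\ge e^{4\varepsilon N}$, and then $\Phi(Z_0)\le\log2$. Thus $E\Phi(Z_0)=o(N)$. By Proposition 2.3(a) and $M$ applications of Lemma 3.2,
$$E\Phi(Z_M)\le M/\beta+o(N).$$

If every point violates more than $N/\beta$ constraints, then $Z_M\le e^{\varepsilon N}2^Ne^{-2N}\le e^{3\varepsilon N}$, so that $\Phi(Z_M)\ge\varepsilon N-\log2$. This event therefore has probability at most $\alpha/(\varepsilon\beta)+o(1)$. Since $\beta$ is arbitrary, the theorem follows. $\square$

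## 4. A large set and one random copy, II.

We now bound the cost of replacing a softened constraint by a hard one. In this section $K$ and $c$ denote positive constants that depend only on $p$ and $\varepsilon$, and may change from line to line. The following theorem is Principle B.

**Theorem 4.1.** *Fix $\varepsilon>0$. Let $T=G$, or let $T=C$ with $A$ increasing, $\tau\to0$ and $\log k=o(N)$. There is a random set $D\subset Q_N$ with the following properties, for each fixed integer $\beta\ge1$ and $\theta=1-e^{-2\beta}$.*

(a) *With probability tending to one, the intersection of $\beta N$ independent copies of $D$ contains a subcube of codimension $o(N)$.*

(b) *Uniformly over $w:Q_N\to[0,e^{\varepsilon N}]$,*
$$E\Phi(w(T))\le E\Phi(w(T_\theta))+\Big[E\Phi(e^{-\beta}w(D))-\Phi(e^{-\beta}w(Q_N))\Big]+Ke^{-c\beta}+o(1).\tag{4.1}$$

We first construct a substitute for one literal. Choose $\eta\in(0,1/2)$ such that $\mathcal H(\eta)+\eta\log2\le\varepsilon$, where $\mathcal H$ is the binary entropy. Set $\delta=\eta^2/2$, and choose an integer $r$ with $(3/4)^r\le\eta/2$.

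Let $b$ equal $0$ with probability $\delta$, and $\pm1$ with probability $(1-\delta)/2$ each. Independently, draw $r$ uniform literals, and let $\pi(x)$ be the indicator that all of them equal 1 at $x$. For $0\le\gamma\le\eta/2$, set
$$v(x)=b\,\big(1-2\gamma\pi(x)\big).\tag{4.2}$$
Thus $v$ is nearly constant in $x$. The small correction lets a point that satisfies the $r$ literals overturn the value $b=-1$, with weight $\gamma$.

**Lemma 4.2.** *Let $\mu$ be $\varepsilon$-flat and let $\ell$ be a uniform literal. For every convex function $\psi$,*
$$E\psi\Big(\int\ell\,d\mu\Big)\le E\psi\Big(\int v\,d\mu\Big).$$

**Proof.** Let $X=\mu(\ell=1)$ and $Y=(1+\int v\,d\mu)/2$, with distribution functions $F_X$ and $F_Y$. Both variables are symmetric about $1/2$. It therefore suffices to show that
$$\int_0^s(F_Y-F_X)\,dt\ge0\qquad\text{for }s\le1/2.\tag{4.3}$$

The entropy of $\mu$ is at least $\varepsilon N$, and it is at most the sum of the entropies of the coordinates. By the choice of $\eta$, this forces $P(\eta\le X\le1-\eta)\ge\eta$. Hence $F_X\le(1-\eta)/2$ on $[0,\eta)$, while $F_X\le1/2$ on $[0,1/2)$.

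When $b=-1$ we have $Y=\gamma\int\pi\,d\mu$, which is at most the minimum of $r$ independent copies of $X$. Therefore
$$F_Y\ge\tfrac{1-\delta}2\big(1-(1-F_X)^r\big)\ge F_X\qquad\text{on }[0,\eta).$$
The second inequality holds for the two extreme values $0$ and $(1-\eta)/2$ of $F_X$, and so in between by concavity.

Also $F_Y\ge(1-\delta)/2$ on $[\gamma,1/2)$. Thus $F_Y-F_X\ge\eta/4$ on $[\eta/2,\eta)$, and $F_Y-F_X\ge-\delta/2$ on $[\eta,1/2)$. Since $\eta^2/8=\delta/4$, (4.3) follows. $\square$

From now on $b=(b_1,\dots,b_k)$ has independent coordinates with the law above. Functions on $Q_k$ are extended multilinearly to $[-1,1]^k$. Thus $f(u)$ is the probability of $A$ for independent signs with means $u_j$. We denote by $b^J$ the vector obtained from $b$ by setting to $1$ the coordinates in $J$.

We use the "It Ain't Over Till It's Over" theorem, with its polynomial bounds.

**Lemma 4.3** ([M-O-O], Theorem 4.9). *Let $F:Q_n\to[0,1]$ have mean at least $p/2$, and assume that $\sum_{J\ni j}\hat F(J)^2\le\sigma$ for every $j$. Then*
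$$P\big(F(b_1,\dots,b_n)\le\sigma\big)\le K\sigma^c.$$

(The case of a mean larger than $p/2$ follows by scaling $F$ down.) For $F=f$, this gives no information below the level $\tau$, and $f(b)$ may well vanish. In that case we repair $b$ at a few coordinates.

**Lemma 4.4.** *Let $A'\subset Q_k$ be an increasing set of measure at least $p/2$, with indicator $f'$. Let $0<\sigma\le1/4$, and let $\Gamma$ be the set of coordinates whose influence on $A'$ exceeds $\sigma$. With probability at least $1-K\sigma^c$, there is $J\subset\Gamma$ such that*
$$|J|\le s,\qquad f'(b^J)\ge e^{-s},\qquad\text{where }s=K\log^2(1/\sigma).$$

**Proof.** By (1.2), $|\Gamma|\le\sigma^{-2}$. Substitute $b_j$ in $f'$ for each $j\notin\Gamma$, and call $F:\{-1,1\}^\Gamma\to[0,1]$ the resulting function. Lemma 4.3 applies to the average of $f'$ over the coordinates of $\Gamma$. It shows that $F$ has mean at least $\sigma$, with probability at least $1-K\sigma^c$. We fix such an $F$.

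Set $\gamma=\sigma^2$ and $\tilde b_j=(1-2\gamma)b_j$ for $j\in\Gamma$. We need a variant of Borell's reverse hypercontractive inequality [Bo]. If $q=c/\log(1/\sigma)$ with $c$ small, and $y$ is uniform, then
$$EF(\tilde b)^{-q}\le\frac1{EF(y)^q}.\tag{4.4}$$

In dimension one we may take $F(y)=1+ay$ with $|a|\le1$. Put $a'=(1-2\gamma)a$. Our choice of $q$ ensures that $(1-\delta)(1+q)\le(1-q)(2\gamma)^{2q}$, so the function $(1-\delta)t^{-q}+t^q$ is concave on $[2\gamma,2]$. By Jensen's inequality,
$$EF(\tilde b)^{-q}=\delta+(1-\delta)E(1+a'y)^{-q}\le2-E(1+a'y)^q\le2-EF(y)^q\le\frac1{EF(y)^q}.$$

In general, enumerate $\Gamma$, and let $\Psi_j$ be the $L^q$ quasi-norm of $F(\tilde b_1,\dots,\tilde b_j,\cdot)$ in the remaining coordinates. Let $a_\pm$ be the values of $\Psi_j$ when $\tilde b_j$ is replaced by $\pm1$. Then $\Psi_{j-1}^q=(a_+^q+a_-^q)/2$. Since $q<1$, the quasi-norm is concave on nonnegative functions, so
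$$\Psi_j\ge\tfrac{1+\tilde b_j}2\,a_++\tfrac{1-\tilde b_j}2\,a_-.$$
The one-dimensional case now shows that $(\Psi_j^{-q})$ is a supermartingale. This proves (4.4).

Since $EF(y)^q\ge EF(y)\ge\sigma$, Markov's inequality gives $F(\tilde b)\ge\sigma^{2/q}$ with probability at least $1-\sigma$. Define $s$ by $\sigma^{2/q}=7e^{-s}$, so that $s\le K\log^2(1/\sigma)$.

Let $J$ contain each element of $\Gamma$ independently with probability $\gamma$. The number $F(\tilde b)$ is the average of $f'$ at the vector obtained from $b$ by changing the signs in $J$. As $A'$ is increasing, $F(\tilde b)\le E_Jf'(b^J)$. Moreover $E_J|J|\le1$, so that $P_J(|J|>s)\le e^{e-1}e^{-s}\le6e^{-s}$. Hence some $J$ with $|J|\le s$ satisfies $f'(b^J)\ge e^{-s}$. $\square$

The repairs of two different constraints may conflict. We therefore need a repair that survives the loss of any one coordinate. Set $\gamma_j=I_j^2$.

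**Lemma 4.5.** *Assume that $A$ is increasing and $\tau\to0$. For large $N$ there are a set $J=J(b)$ and a number $L=L(b)\ge0$ such that*
$$E|J|^2\to0,\qquad E(L-\beta)_+\le Ke^{-c\beta}+o(1),\tag{4.5}$$
*and such that, for every $j_0\le k$, some $J'\subset J\setminus\{j_0\}$ satisfies*
$$e^{-2}f(b^{J'})\prod_{j\in J'}\gamma_j\ge e^{-L}.\tag{4.6}$$

**Proof.** If $f(b)>\tau$, take $J=\emptyset$ and $L=2+\log(1/f(b))$. By Lemma 4.3, $P(f(b)\le\sigma)\le K\sigma^c$ for all $\sigma\ge\tau$. So this case contributes at most $Ke^{-c\beta}$ to $E(L-\beta)_+$, and the opposite case has probability at most $K\tau^c$.

To treat the opposite case, let $A^j$ be the set of points that belong to $A$ after their coordinate $j$ is set to $-1$. This is an increasing subset of $A$, of measure $p_N-I_j/2\ge p/2$. Coordinate $j$ has no influence on $A^j$, and coordinate $i$ has influence at most $2I_i$.

Let $c_0\le1$ be the exponent in Lemma 4.4. Given an integer $n\ge2$, apply that lemma

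- to $A$, with $\sigma=e^{-n}$, to obtain a set $J_0$;
- to each $A^j$ such that $I_j>e^{-n}$, with $\sigma=e^{-3n/c_0}$, to obtain a set $J_j$.

There are at most $e^{2n}$ sets $A^j$ to consider. So all these applications succeed with probability at least $1-Ke^{-c_0n}$. Let $n(b)$ be the least $n$ for which they do. Each moment of $n(b)$ is bounded uniformly in $N$.

If $f(b)\le\tau$, use the sets obtained for $n=n(b)$, and put
$$J=J_0\cup\bigcup_{j\in J_0}J_j.$$
Take $J'=J_0$ when $j_0\notin J_0$, and $J'=J_{j_0}$ otherwise. In both cases $j_0\notin J'$. Also $|J'|\le Kn^2$, $f(b^{J'})\ge e^{-Kn^2}$, and $\gamma_j\ge e^{-Kn}$ for $j\in J'$. Thus (4.6) holds with $L=Kn^3$, while $|J|\le Kn^4$. By the Cauchy–Schwarz inequality, $E(n(b)^81_{f(b)\le\tau})\to0$. This gives (4.5). $\square$

**Proof of Theorem 4.1.** Put $Z=w(Q_N)$ and
$$\Theta(z)=\big(\Phi(z)-\Phi(e^{-\beta}Z)\big)_+.$$
The function $\Theta$ is convex, nonincreasing and $e^{-3\varepsilon N}$-Lipschitz. We have $\Phi(z)=\Phi(\max(z,e^{-\beta}Z))+\Theta(z)$, and
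$$w(T_\theta)\le w(T)+e^{-2\beta}Z\le(1+e^{-\beta})\max\big(w(T),e^{-\beta}Z\big).$$
By (3.1), it follows that
$$\Phi(w(T))\le\Phi(w(T_\theta))+e^{-\beta}+\Theta(w(T)).\tag{4.7}$$
To prove (b), it remains to bound $E\Theta(w(T))$.

*The case $T=G$.* We take $D=Q_N$ and argue as in [T, Section 4]. If $Z<e^{2\varepsilon N}$, then $\Theta\le e^{-\varepsilon N}$. Otherwise $\mu=w/Z$ is $\varepsilon$-flat. For $2\le n\le e^{\varepsilon N/6}$, (2.2) and Slepian's inequality give
$$\tfrac14P\big(\mu(G)\le\tfrac1n\big)\le EU(G)^n\le n^2e^{-\varepsilon N/2}+P\Big(\sqrt\rho\,g_0+\sqrt{1-\rho}\,\max_{1\le l\le n}g_l<\kappa\Big)\le Kn^{-c},$$
where the $g_l$ are independent standard normal variables. Since
$$\Theta(w(G))\le\min\Big(\varepsilon N,\big(\log(1/\mu(G))-\beta\big)_+\Big),$$
we obtain $E\Theta(w(G))\le Ke^{-c\beta}+o(1)$.

*The case $T=C$.* Let $v_j=b_j(1-2\gamma_j\pi_j)$, $j\le k$, be independent substitutes as in (4.2). This is permitted for large $N$, because $\gamma_j\le\tau^2$. In the sum
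$$w(C)=\sum_xw(x)f(\ell_1(x),\dots,\ell_k(x)),$$
we replace $\ell_j$ by $v_j$, for one $j$ at a time.

At step $j$, condition on all the other arguments of $f$. Let $f_\pm(x)$ be the value of $f$ when its $j$-th argument is $\pm1$, and put $w'=w(f_+-f_-)$. Since $A$ is increasing, $0\le w'\le w$. If the $j$-th argument is a function $u(x)$, the sum equals
$$w(f_-)+\sum_xw'(x)\frac{1+u(x)}2.$$
If $w'(Q_N)<e^{2\varepsilon N}$, the replacement changes $\Theta$ by at most $e^{-\varepsilon N}$. Otherwise $w'/w'(Q_N)$ is $\varepsilon$-flat, and by Lemma 4.2 the replacement cannot decrease the expectation of $\Theta$. Hence
$$E\Theta(w(C))\le E\Theta\Big(\sum_xw(x)f(v_1(x),\dots,v_k(x))\Big)+ke^{-\varepsilon N}.\tag{4.8}$$

Take $J$ and $L$ from Lemma 4.5. The functions $\pi_j$, $j\in J$, involve $r|J|$ literals. We define $D$ as the set of points at which at most one of these literals equals $-1$. In particular $D=Q_N$ when $J=\emptyset$.

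Let $x\in D$. By Lemma 4.5, there is a set $J'$ satisfying (4.6) such that $\pi_j(x)=1$ for all $j\in J'$. For $j\in J'$, a sign of mean $v_j(x)$ equals 1 with probability at least $\gamma_j$. For every $j$, the law of such a sign is at least $1-\gamma_j$ times the law of a sign of mean $b_j$. By (1.2), $\prod_j(1-\gamma_j)\ge e^{-2}$. Therefore
$$f(v_1(x),\dots,v_k(x))\ge e^{-L}1_D(x).$$
On the other hand, (3.1) gives
$$\Theta(e^{-L}w(D))\le(L-\beta)_++\Phi(e^{-\beta}w(D))-\Phi(e^{-\beta}Z).$$
Together with (4.5), (4.7) and (4.8), this proves (b).

For (a), form the bipartite multigraph that joins each of the $\beta N$ copies of $D$ to the variables of its literals. The expected number of cycles passing through exactly $m$ copies is at most $(\beta r^2E|J|^2)^m$. By (4.5), the sum of these bounds over $m\ge1$ tends to zero. So, with probability tending to one, the graph is a forest.

Root each tree at a copy of $D$, and give each variable of the tree the value that satisfies the literal of its parent. Each copy then has at most one false literal, namely the one that leads to its own parent. The expected number of variables fixed in this way is at most $\beta NrE|J|=o(N)$. $\square$

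## 5. Proofs of Theorems 1.1 and 1.3.

**Proposition 5.1.** *Let $T$ be as in Theorem 4.1. Assume that $T$ is milder than $S$, and that $(S,\alpha)$ has room $\varepsilon>0$. Then $M=\lfloor\alpha N\rfloor$ independent copies of $T$ intersect with probability tending to one.*

**Proof.** Fix an integer $\beta\ge1$, and set $\theta=1-e^{-2\beta}$ and $\zeta=1/\beta$. Take $h$ from Lemma 3.2 and $D$ from Theorem 4.1. With all the random objects independent, put
$$Z_{m,t}=\sum_xe^{h(x)}\prod_{i\le m}T_i(x)\prod_{m<i\le M}S_{i,\theta}(x)\prod_{i\le t}D_i(x),\qquad0\le m\le M,\quad0\le t\le\beta N.$$
By Theorem 4.1(a) and (3.3), we have $Z_{0,\beta N}\ge e^{4\varepsilon N}$ with probability tending to one. Hence $E\Phi(Z_{0,t})=o(N)$, uniformly in $t$.

For $m\ge1$, let $w_{m,t}(x)$ be the summand of $Z_{m,t}$ without its factor $T_m(x)$. Then
$$Z_{m,t}=w_{m,t}(T_m),\qquad Z_{m-1,t}=w_{m,t}(S_{m,\theta}),\qquad w_{m,t}(D_{t+1})=w_{m,t+1}(Q_N).$$
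Set $a_{m,t}=E\Phi(e^{-\beta}w_{m,t}(Q_N))$, a number in $[0,\varepsilon N]$. Combining (4.1) with Lemma 3.2, we get
$$E\Phi(Z_{m,t})-E\Phi(Z_{m-1,t})\le a_{m,t+1}-a_{m,t}+\frac1\beta+Ke^{-c\beta}+o(1).\tag{5.1}$$

We have no bound on an individual difference $a_{m,t+1}-a_{m,t}$. But these differences telescope, so their average over $0\le t<\beta N$ is at most $\varepsilon/\beta$. We average (5.1) over $t$ and sum over $m$. If the sets $T_i$ have no common point, then $\Phi(Z_{M,t})=\varepsilon N$ for every $t$. Thus
$$\varepsilon\,\limsup_NP\Big(\bigcap_{i\le M}T_i=\emptyset\Big)\le\alpha\Big(\frac{1+\varepsilon}\beta+Ke^{-c\beta}\Big).$$
The constants $K$ and $c$ do not depend on $\beta$, and we let $\beta\to\infty$. $\square$

**Proof of Theorem 1.1.** For (a), apply Proposition 5.1 with $S=G$ and $T=C$. Its hypotheses hold by Proposition 2.3(a) and Lemma 3.3(a).

For (b), suppose that $P_A(N,\alpha)$ stays bounded away from zero along a subsequence, and choose $\alpha''\in(\alpha_+(p),\alpha)$. Along this subsequence, apply Proposition 5.1 at density $\alpha''$ with $S=C$ and $T=G$, using Proposition 2.3(b) and Lemma 3.3(a). We find that $P_G(N,\alpha'')\to1$ along the subsequence. This contradicts the definition of $\alpha_+(p)$. $\square$

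**Proof of Theorem 1.3.** (a) Noise sensitivity and (1.2) imply that $\tau\to0$. Apply Proposition 5.1 with $S=p$ and $T=C$, using Proposition 2.3(c) and Lemma 3.3(b).

(b) We adapt the square root argument of [T, Section 3]. Let $\alpha\in[\alpha_1/2,\alpha_1]$, and suppose that $W_1\ge\omega>0$. The constants $c_i>0$ below depend only on $p$ and $\omega$. Consider the martingale
$$Y_m=\frac{|H_m|}{2^Np_N^m}.$$

Let $f_1(y)=\sum_j\hat f(\{j\})y_j$, and let $y^i(x)$ be the vector of literals of $C_i$. Define $V_m\in\mathbb R^N$ by
$$V_m\cdot x=\sum_{i\le m}f_1(y^i(x)).$$
Expanding the square shows that $\|V_M\|^2$ has mean $MW_1\le M/4$ and variance at most $2(MW_1)^2/N$. By Chebyshev's and Lévy's inequalities, $\max_{m\le M}\|V_m\|^2\le M$ with probability tending to one.

Given that a fixed point $x$ lies in $H_m$, the vectors $y^i(x)$, $i\le m$, are independent and uniform on $A$. Under this law, $f_1$ has mean $W_1/p_N\ge\omega$ and bounded exponential moments. Let $Y_m'$ be the contribution to $Y_m$ of the points for which $V_m\cdot x\le m\omega/2$. By Chernoff's bound, $EY_m'\le e^{-3c_1N}$ for $M/2\le m\le M$. So, with probability tending to one, all the events
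$$\Omega_m=\big\{\|V_m\|^2\le M,\ Y_m'\le e^{-2c_1N}\big\},\qquad M/2\le m<M,$$
occur.

Suppose that $\Omega_m$ occurs and that $Y_m\ge e^{-c_1N}$. Let $\mu$ be the uniform probability on $H_m$, and let $\bar x$ be its barycenter. For large $N$ we have $V_m\cdot\bar x\ge m\omega/3$, and hence
$$\int R\,d\mu^{\otimes2}=\frac{\|\bar x\|^2}N\ge c_2.$$
Every integral $\int R^d\,d\mu^{\otimes2}$ is nonnegative. By (2.1), the conditional variance of $Y_{m+1}/Y_m=\mu(C_{m+1})/p_N$ is thus at least $\omega c_2$. This ratio has conditional mean one and is at most $1/p_N$. Since
$$\frac{1+t}2-\sqrt t=\frac{(t-1)^2}{2(1+\sqrt t)^2},$$
we obtain
$$E\big(\sqrt{Y_{m+1}}\ \big|\ C_1,\dots,C_m\big)\le(1-c_3)\sqrt{Y_m},$$
where the conditioning includes the literals of these constraints.

We iterate this inequality. On the event that $\Omega_m$ occurs and $Y_m\ge e^{-c_1N}$ for all $M/2\le m<M$, the integral of $\sqrt{Y_M}$ is at most $(1-c_3)^{M/2-1}$. On the event that $Y_m<e^{-c_1N}$ for some such $m$, the integral of $Y_M$ is at most $e^{-c_1N}$, by optional stopping.

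It follows that $Y_M\le e^{-c_4N}$ with probability tending to one. If $\alpha<\alpha_1$ is close enough to $\alpha_1$, then $2^Np_N^Me^{-c_4N}<1$ for large $N$, and $H_M$ is empty. $\square$
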